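# Compensators for Hyperbolic-Parabolic PDE-PDE Systems with an Uncertain Coupling Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how precisely the coupling of a hyperbolic-parabolic PDE-PDE system must be known for output feedback from the anti-collocated measurement, when the system is in both strict feedback and strict feedforward form. Every such system is shown to have eigenvalues with arbitrarily large real part. An unknown real gain is then placed in the flux coupling, and the closed loop is allowed to lose a fixed number of derivatives of the disturbances. Suppose that the fastest transport state is fed back to itself at leading order, which always holds for a single input. Then no linear time-invariant compensator makes the loop well-posed for two gains, however close, and a linear time-varying compensator for $N$ gains loses at least $(N-1)/2$ derivatives. For a single input, this bound is attained. Conversely, for systems starting at rest, a deadbeat response to smooth actuator and sensor disturbances is achieved with a finite loss. A linear time-invariant compensator does this for one nonzero gain, a linear periodic one for finitely many, and a nonlinear one for any compact set of nonzero gains.

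## I. Introduction

Backstepping for interconnected hyperbolic and parabolic PDEs began with cascades, in which a transport equation models an input delay [2]. Cascades are also the subject of recent work such as [3]–[5]. For bidirectional couplings, small-gain conditions are given in [6] and a state feedback for scalar subsystems in [7]. Deutscher, Gehring and Jung [1] treat subsystems of arbitrary dimension. They design a state feedback for systems in *strict feedback form*, an observer for systems in *strict feedforward form*, and a compensator for systems in both forms.

Imposing both forms leaves a single loop between the subsystems. The transport equations prescribe the boundary value of the parabolic state, and the parabolic flux at the same boundary reenters the transport equations. The map from boundary value to flux acts like half a time derivative, and transport does not smooth. Hence half a derivative is lost on each round trip. The compensator in [1] opens this loop by cancelling the flux term, using the exact coupling matrix. This raises the question studied here: *for which sets of coupling gains does a single compensator exist?*

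Related effects are known. Derivative loss by repeated boundary reflection is described for second-order hyperbolic problems in [8], and neutral systems stabilized by derivative feedback are sensitive to small delays [9]. For ODEs, periodic compensators can stabilize finite families of plants and enlarge gain margins [10], while some compact families need nonlinear dynamic feedback [11]. However, an exponentially stabilizing compensator for a linear ODE always tolerates small parameter errors. This fails for the present systems.

In this paper, the question is answered for all systems of [1] that are in both forms and satisfy one generic condition. Linear time-invariant compensators can serve exactly one gain, linear compensators exactly the finite sets, and nonlinear compensators all compact sets of nonzero gains. The negative results cover arbitrary causal compensators of each class and exclude even well-posedness with a finite loss of derivatives. The positive results give a deadbeat disturbance response from rest and do not need the generic condition. In this input-output setting, they also provide the finite-time convergence of both subsystems that [1] names as future work.

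The constructions use four known ideas: Gevrey cutoffs from flatness-based control [12], the design of closed-loop maps without coprime factorizations [13], cycling through deadbeat compensators [10], and switching according to the smallest residual [14]. The additional difficulty is to keep the loss of derivatives bounded over infinitely many switchings.

Section II states the problem, and Section III analyzes the open loop. The limits of linear compensators are derived in Section IV and the deadbeat compensators in Section V. Section VI contains examples.

*Notation.* Write $\dot x=\partial_tx$ and $x'=\partial_zx$. The first unit vector is $e_1$, and $C,c$ are positive constants that may change from line to line. The norm of $H^r(J)$, $r\ge0$, is $\|\cdot\|_{r,J}$. The space $\mathcal S$ consists of the smooth functions $\mathbb R\to\mathbb R^m$ that vanish for $t\le0$. Seeley's linear extension operator $\Pi_b$ [15] gives a smooth function $\Pi_bf$ that depends only on $f|_{(-\infty,b]}$, equals $f$ there, and satisfies $\|\Pi_bf\|_{r,[b-1,\infty)}\le C_r\|f\|_{r,[b-1,b]}$ for all $r\geq 0$.

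A *filter* is a real matrix-valued distribution on $\mathbb R$ whose support is bounded on the left. It is identified with its Laplace transform when that exists. Juxtaposition denotes convolution, and a dot denotes pointwise multiplication in time. A filter *has delay* $a\in\mathbb R$ if its support lies in $[a,\infty)$. The following standard facts are used.

- If $U$ has positive delay, then $(I-U)^{-1}=\sum_{j\ge0}U^j$, and the sum is locally finite.
- Let $U$ be holomorphic and polynomially bounded on a right half-plane. Then $U$ has delay $a$ if and only if $e^{as}U(s)$ is polynomially bounded on a right half-plane.
- The set $\mathcal E$ of compactly supported filters consists of the real entire functions of exponential type that are polynomially bounded on the imaginary axis (Paley–Wiener–Schwartz). If $U$ is supported in $[\ell_1,\ell_2]$ and $U(i\omega)=O(|\omega|^p)$, $p\geq 0$, then

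$$\|Uf\|_{r,[a,b]}\le C\|f\|_{r+p,[a-\ell_2,b-\ell_1]}.\tag{1}$$

## II. Problem formulation

Consider the system

$$
\begin{aligned}
\dot w&=\Theta(z)w''+F(z)w, & w'(0)&=Q_0w(0), & w(1)&=Hx_-(0),\\
\dot x&=\Lambda(z)x'+A(z)x, & x_+(0)&=Q_+x_-(0), & x_-(1)&=Q_-x_+(1)+\gamma Gw'(1)+u+d,\\
y&=x_-(0)+\nu
\end{aligned}\tag{2}
$$

on $z\in[0,1]$. Here $x=\operatorname{col}(x_-,x_+)$, the variables $w,x_-,u,y$ have dimension $m=n_-$, and $x_+$ has dimension $n_+\ge0$. The matrices $G$ and $H$ are invertible. For $\gamma=1$ and $d=\nu=0$, these are the systems satisfying [1, Assumption 1], with $G=G_3^2$ and $H=H_3^1$.

The coefficients are as in [1]. In particular, $\Theta\in C^2$ is diagonal and positive, $F\in C^1$, $Q_0$ is diagonal, and $A$ is continuous with zero diagonal. The matrix $\Lambda=\operatorname{diag}(\lambda_i)\in C^1$ satisfies $\lambda_1>\dots>\lambda_m>0$ and $\lambda_i<0$ for $i>m$. The transport times $\tau_i=\int_0^1\mathrm dz/\lambda_i(z)$ therefore satisfy $0<\tau_1<\dots<\tau_m$.

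The *coupling gain* $\gamma$ is an unknown element of a known nonempty compact set $\Gamma\subset\mathbb R\setminus\{0\}$. The system is at rest for $t\le0$ and is excited by disturbances $d,\nu\in\mathcal S$. Write $\eta=x_-(0)$.

A *compensator* is any causal map $\mathcal K:\mathcal S\to\mathcal S$, $y\mapsto u$. It is *LTI* (linear time-invariant) if it is a filter with delay $0$. It may be unstable, improper and infinite-dimensional. The compensator of [1], with its observer started at zero, is LTI.

**Definition 1 (Well-posedness with loss).** The closed loop is *well-posed with loss* $r\ge0$ at the gain $\gamma$ if for every $T>0$ there is a $C_T$ such that, for $\nu=0$ and all $d\in\mathcal S$,
$$\|\eta\|_{0,[0,T]}\le C_T\|d\|_{r,(-\infty,T]}.$$

No stability is required, since $C_T$ may grow arbitrarily. Only $r$ must be independent of $T$.

**Definition 2 (Deadbeat compensator).** A compensator is *deadbeat on $\Gamma$ with loss* $r$ if there are $C,T_*$ such that
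$$\max_z\big(|w(z,t)|+|x(z,t)|\big)+|u(t)|\le C\|(d,\nu)\|_{r,[t-T_*,t]}\tag{3}$$
for all $\gamma\in\Gamma$, $d,\nu\in\mathcal S$ and $t>0$.

Thus the state vanishes at most $T_*$ time units after the disturbances stop. Clearly, (3) implies well-posedness with loss $r$. The next condition is needed for the negative results on compensators.

**Assumption 1 (Self-coupling).** The number $\beta=e_1^\top G\,\Theta(1)^{-1/2}He_1$ is nonzero.

This holds automatically for $m=1$ and generically for $m>1$.

## III. Open-loop analysis

### A. Input-Output Representation

After Laplace transformation, let $x(z)=\Psi(z,s)\eta$ solve the hyperbolic equation with $x(0)=\operatorname{col}(\eta,Q_+\eta)$. Let $w(z)=\Phi(z,s)\eta$ solve the parabolic equation with both boundary conditions (BCs). Define $P$ and $L$ by
$$P\eta=x_-(1)-Q_-x_+(1),\qquad L\eta=Gw'(1).$$

**Lemma 1 (Subsystems).** There is a $\sigma_0\ge1$ with the following properties.

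1. $\Psi(z)$ and $P$ belong to $\mathcal E$, with bounds uniform in $z$, and $|P(s)|\le Ce^{\tau_m\operatorname{Re}s}$ for $\operatorname{Re}s\ge0$. For $\operatorname{Re}s\ge\sigma_0$, the inverse $E=P^{-1}$ exists and
$$E(s)=e^{-\tau_1s}\big(e_1e_1^\top+O(1/\operatorname{Re}s)\big).\tag{4}$$
2. On $\Sigma=\{|\arg(s-\sigma_0)|\le3\pi/4\}$, the function $\Phi(z,s)$ is holomorphic and bounded uniformly in $z$, and
$$L(s)=\sqrt s\,G\Theta(1)^{-1/2}H+O(1).\tag{5}$$

*Proof.* The equation $x'=\Lambda^{-1}(s-A)x$ gives
$$\partial_z|x|\le\big(\max_i(\operatorname{Re}s/\lambda_i)+C\big)|x|.$$
Gronwall's inequality yields the bounds for $\Psi$ and $P$.

Now let $\sigma=\operatorname{Re}s\geq 1$, $\xi(z)=\exp(s\int_z^1\mathrm d\zeta/\lambda_1)\,x(z)$ and $S=\max_z|\xi(z)|$. Then
$$\xi_i'=s(\lambda_i^{-1}-\lambda_1^{-1})\xi_i-(\Lambda^{-1}A\xi)_i .$$
Integrating from $z=1$ for $2\le i\le m$ and from $z=0$ for $i>m$ gives, respectively,
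$$|\xi_i(z)|\le S\big(e^{-c\sigma(1-z)}+C/\sigma\big),\qquad|\xi_i(z)|\le S\big(e^{-c\sigma z}+C/\sigma\big).$$
These components have $L_1$-norm $O(S/\sigma)$. Since $A_{11}=0$, it follows that $\xi_1(z)=\xi_1(1)+O(S/\sigma)$. With $q=P\eta$, one obtains
$$\xi_-(1)=q+O(S/\sigma),\qquad e^{\tau_1s}\eta=\xi_-(0)=e_1e_1^\top q+O(S/\sigma).$$
Using these boundary values and $\xi_+(0)=Q_+\xi_-(0)$ in the same integrations gives $S\le C|q|+CS/\sigma$. Hence $S\le C|q|$ for large $\sigma$, which proves that $P$ is invertible and that (4) holds.

The operator $\Theta\partial_z^2$ with homogeneous BCs is self-adjoint and bounded above in $L_2$ with weight $\Theta^{-1}$, and $F$ is a bounded perturbation. For large $\sigma_0$ and $s\in\Sigma$, the equation $(s-\Theta\partial_z^2-F)v=f$ with these BCs is therefore uniquely solvable, with
$$|s|\,\|v\|_{L_2}+\|v\|_{H^2}\le C\|f\|_{L_2}.$$
Write
$$w=\vartheta(z)\exp\big(-(1-z)\sqrt s\,\Theta(1)^{-1/2}\big)H\eta+v,$$
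where $\vartheta$ is smooth, vanishes near $0$ and equals one near $1$. Because $\Theta(z)-\Theta(1)=O(1-z)$, the resulting right-hand side satisfies $\|f\|_{L_2}\le C|s|^{1/4}|\eta|$. Interpolation gives
$$\|v\|_{C^1}\le C\|v\|_{L_2}^{1/4}\|v\|_{H^2}^{3/4}\le C|\eta|,$$
which proves the second part. ∎

Hence $P$, $E$ and $L$ have the delays $-\tau_m$, $\tau_1$ and $0$. The system (2) is equivalent to
$$\eta=E(\gamma L\eta+u+d),\quad\text{that is,}\quad V_\gamma\eta=u+d,\qquad V_\gamma=P-\gamma L.\tag{6}$$
Since $E$ has positive delay, the method of steps gives a unique closed-loop solution $\eta\in\mathcal S$ for every compensator. What is in question is the continuous dependence of this solution on the disturbances.

### B. Ill-Posedness

The following lemma is used for both the open and the closed loop.

**Lemma 2 (Zero-free functions).** Let $f$ be holomorphic on a right half-plane, with $|f(s)-1|\le C|s|^pe^{-\tau\operatorname{Re}s}$ for some $\tau>0$. Let $a>0$, and suppose that $f(s)\ne0$ whenever $|s|$ is large and $\operatorname{Re}s\ge\frac a2\log|s|$. Then $f(a\log\omega+i\omega)\to1$ as $\omega\to\infty$.

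*Proof.* Choose $b>a+1$ with $\tau(b-1)\ge p+1$. For large $\omega$, the function $\zeta\mapsto f(\zeta\log\omega+i\omega)$ has no zeros on $|\zeta-b|\le b-2a/3$. It has a logarithm $h_\omega$ with $|h_\omega|\le C/\omega$ on $|\zeta-b|\le1$ and $\operatorname{Re}h_\omega\le C\log\omega$ on the whole disc. The Borel–Carathéodory inequality gives $|h_\omega|\le C\log\omega$ on $|\zeta-b|\le b-5a/6$. Hadamard's three-circles theorem then yields $|h_\omega(a)|\le C\omega^{-c}\log\omega\to0$. ∎

**Theorem 1 (Open loop).** For every $\gamma\ne0$, the equations (2) with $u=d=0$ have nonzero solutions $e^{s_kt}(w_k(z),x_k(z))$ with $\operatorname{Re}s_k\to\infty$. In particular, they do not define a $C_0$-semigroup on any space containing these eigenfunctions.

*Proof.* Each zero of $f=\det(I-\gamma EL)$ with $\operatorname{Re}s\ge\sigma_0$ yields such a solution. By Lemma 1, $|f-1|\le C|s|^{m/2}e^{-\tau_1\operatorname{Re}s}$. Let $a=1/(4\tau_m)$. Along $s=a\log\omega+i\omega$, one has $|(EL)^{-1}|=|L^{-1}P|\le C\omega^{-1/4}$, so that $|f|\to\infty$. By Lemma 2, $f$ has zeros of arbitrarily large modulus with $\operatorname{Re}s\ge\frac a2\log|s|$. ∎

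## IV. Limits of linear compensators

For a linear compensator and $\nu=0$, the solution of (6) is
$$\eta=\sum_{j\ge0}\big(E(\gamma L+\mathcal K)\big)^jEd,\tag{7}$$
where the $j$th term vanishes for $t\le(j+1)\tau_1$.

### A. Time-Invariant Compensators

**Theorem 2 (LTI compensators).** Under Assumption 1, an LTI compensator makes the closed loop well-posed with finite loss for at most one gain.

*Proof.* Suppose that the filter $K$ does so for $\gamma_1\ne\gamma_2$. The maps $d\mapsto\eta$ are the filters $S_i=(V_{\gamma_i}-K)^{-1}$. By (7), $S_i-E$ has delay $2\tau_1$.

Call a filter *of finite order* if it is a derivative, of some order, of a continuous function vanishing for $t\le0$. Such filters form an algebra containing $L$. By mollification, Definition 1 extends to $d=t_+^kv$ for constant vectors $v$ and a sufficiently large integer $k$. Thus $S_it_+^k$ is locally in $L_2$, and $S_i$ is of finite order. So are
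$$U=S_2S_1^{-1}=I+(\gamma_2-\gamma_1)S_2L,\qquad U^{-1}=I-(\gamma_2-\gamma_1)S_1L.$$
Take determinants in the commutative algebra of scalar filters. For some integer $p\ge1$,
$$\det U=1+\partial_t^pf_0,\qquad\det U^{-1}=1+\partial_t^pg_0,$$
where $f_0,g_0$ are continuous and vanish for $t\le\tau_1$.

These functions may grow too fast to have Laplace transforms. Therefore, put $T=24p\tau_1$ and truncate them:
$$f=1+\partial_t^p(1_{[0,T]}\cdot f_0),\qquad g=1+\partial_t^p(1_{[0,T]}\cdot g_0).$$
The filter $fg-1$ has delay $T$. It is the derivative of order $2p$ of a function of polynomial growth that vanishes for $t\le T$. Hence, for $\operatorname{Re}s\ge1$,
$$|f-1|\le C|s|^pe^{-\tau_1\operatorname{Re}s},\qquad|fg-1|\le C|s|^{2p}e^{-T\operatorname{Re}s}.\tag{8}$$
Let $a=1/(4\tau_1)$. For $\operatorname{Re}s\ge\frac a2\log|s|$, the second bound is $O(|s|^{-p})$, so $f$ has no zeros of large modulus there. By Lemma 2 and conjugation, $f\to1$ along both branches of $\operatorname{Re}s=a\log|\operatorname{Im}s|$.

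Consequently,
$$\varphi(s)=s^{-1/4}e^{\tau_1s}\big(f(s)-1\big)$$
is bounded on the boundary of the region $\operatorname{Re}s\ge\max(1,a\log|\operatorname{Im}s|)$. It is polynomially bounded in this region by (8). By the Phragmén–Lindelöf principle, it is bounded there.

On the other hand, expanding the determinant shows that $f-1-(\gamma_2-\gamma_1)\operatorname{tr}(EL)$ has delay $2\tau_1$. Its transform is polynomially bounded. Thus (4) and (5) give
$$\varphi(\sigma)=(\gamma_2-\gamma_1)\big(\beta+o(1)\big)\sigma^{1/4}\qquad\text{as }\sigma\to+\infty,$$
which is a contradiction. ∎

*Remark 1.* Under Assumption 1, the compensator of [1] tolerates no error in the scale of $G_3^2$. No other choice of design parameters or target system can change this, as long as the compensator remains LTI. ◁

### B. Time-Varying Compensators

Time variation allows more than one gain, but each further gain costs half a derivative.

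**Theorem 3 (Linear compensators).** Let Assumption 1 hold, and let $\gamma_1,\dots,\gamma_N$ be distinct. If a linear compensator makes the closed loop well-posed with loss $r$ at all these gains, then
$$r\ge\frac{N-1}{2}.$$
For $m=1$, there is a linear compensator that achieves equality.

*Proof.* On $t\le(N+1)\tau_1$, the solution (7) is a polynomial in $\gamma$ of degree at most $N-1$. The coefficient of $\gamma^{N-1}$ is $(EL)^{N-1}Ed$, which does not involve $\mathcal K$. By Lagrange interpolation, this coefficient is a fixed linear combination of the $N$ closed-loop solutions. Therefore,
$$\|Ud\|_{0,[0,\tau_1]}\le C\|d\|_{r,\mathbb R},\qquad U(s)=e^{N\tau_1s}(EL)^{N-1}E.\tag{9}$$
With $q=(N-1)/2$, Lemma 1 gives $U(s)=s^q(\beta^{N-1}e_1e_1^\top+o(1))$ as $\operatorname{Re}s\to\infty$, uniformly in $\operatorname{Im}s$.

Take $d_\lambda(t)=\varphi(\lambda t)e_1$ with $0\ne\varphi\in C_c^\infty(0,1)$. The function $t\mapsto\lambda^{-q}(Ud_\lambda)(t/\lambda)$ has the transform $\lambda^{-q}U(\lambda s)\varphi(s)e_1$. As $\lambda\to\infty$, this converges in $L_2$ on $\operatorname{Re}s=1$ to $\beta^{N-1}s^q\varphi(s)e_1\ne0$, by dominated convergence. By Plancherel's theorem, the rescaled functions have a nonzero limit in $L_2(0,b)$ for some $b$. Hence the left side of (9) is at least $c\lambda^{q-1/2}$ for large $\lambda$. The right side is at most $C\lambda^{r-1/2}$, so $r\ge q$.

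Now let $m=1$, $\tau=\tau_1$ and $\Pi=\Pi_\tau$. The filter $D=EL$ has delay $\tau$, and $D^{-1}=L^{-1}P$ has delay $-\tau$. Thus $D\mathcal S$ consists exactly of the smooth functions vanishing for $t\le\tau$. This is the null space of the projection $\Pi$, so $\mathcal S=\Pi\mathcal S\oplus D\mathcal S$. Iteration gives every $f\in\mathcal S$ a unique, locally finite expansion
$$f=\sum_{k\ge0}D^kf_k,\qquad f_k=\Pi\big(D^{-1}(I-\Pi)\big)^kf\in\Pi\mathcal S.$$
The component $f_k$ depends only on $f$ for $t\le(k+1)\tau$.

Let $g_0,g_1,\dots$ run periodically through the $N$ gains, and define
$$\mathcal Mf=\sum_{k\ge0}g_kD^kf_k,\qquad\mathcal K=-L\mathcal M.$$
This map is causal, because on $[k\tau,(k+1)\tau]$ one has
$$\mathcal Mf=g_kf+\sum_{j<k}(g_j-g_k)D^jf_j.$$
The operator $D(\gamma-\mathcal M)$ multiplies the $k$th component by $\gamma-g_k$ and moves it to position $k+1$. Its $N$th power vanishes for each $\gamma=\gamma_i$. Hence (7) ends at $j=N-1$.

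In the local Sobolev topologies of nonnegative order on $\mathcal S$, Lemma 1 shows that $D$ loses half a derivative and $D^{-1}(I-\Pi)$ gains half a derivative, while $\Pi$ loses none. So the maps $f\mapsto D^kf_k$ and their locally finite combination $\mathcal M$ lose none. Thus $\|\eta\|_{0,[0,T]}\le C_T\|d\|_{q,(-\infty,T']}$ for some $T'$. By causality, $d$ may be replaced by $\Pi_Td$, which gives Definition 1 with $r=q$. ∎

*Remark 2.* Under Assumption 1, a linear compensator achieves the loss $r$ for at most $2r+1$ gains. Even if the loss may depend on the gain, it serves only countably many gains and hence no interval. ◁

## V. Deadbeat compensator design

Assumption 1 is not needed for the constructions in this section. Fix a smooth function $\chi$ with $\chi=0$ for $t\le0$, $\chi=1$ for $t\ge1$, and the Gevrey bounds $|\chi^{(j)}|\le C^{j+1}(j!)^{3/2}$.

### A. Finite-Memory Filters for the Parabolic Subsystem

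Let $\mathcal H$ denote the real entire matrix functions bounded by $Ce^{C\sqrt{|s|}}$. The equation $\Theta w''+Fw=sw$ is a first-order system for $((1+|s|)^{1/2}w,w')$ with coefficients $O((1+|s|)^{1/2})$. Hence its transition matrices for $(w,w')$ belong to $\mathcal H$, uniformly in both endpoints. In particular,
$$\Phi(z)=\Omega_1(z)+\Omega_2(z)L,\qquad\Omega_1(z),\Omega_2(z)\in\mathcal H.\tag{10}$$

**Lemma 3 (Finite-memory filters).** There are a scalar filter $\mu$ supported in $[1,2]$ and a filter $Z$ such that, with $\psi=1-\mu$,

1. $\mu\mathcal H\subset\mathcal E$, $\psi L\in\mathcal E$, and $\psi\Phi(z)\in\mathcal E$ with bounds uniform in $z$;
2. $Z$, $LZ$, $ZL$ and $L+LZL$ belong to $\mathcal E$.

*Proof.* For solutions of $\Theta w''+Fw=sw$, write the map
$$\big(w(0),\,w'(0)-Q_0w(0)\big)\mapsto\big(H^{-1}w(1),\,Gw'(1)\big)$$
and its inverse as
$$\begin{bmatrix}X_1&X_2\\X_3&X_4\end{bmatrix}\in\mathcal H,\qquad\begin{bmatrix}\bar X_1&\bar X_2\\\bar X_3&\bar X_4\end{bmatrix}\in\mathcal H.$$
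Then $L=X_3X_1^{-1}$, and $X_1^{-1}=\Phi(0)$ is bounded on $\Sigma$. The function $\Delta(s)=s^2\det X_1(s)=\sum_j\Delta_js^j$ thus satisfies $1/\Delta=O(|s|^{-2})$ on $\Sigma$. Cauchy's estimates give $|\Delta_j|\le C^{j+1}/(j!)^2$.

The inverse transform $h$ of $1/\Delta$ is continuous and vanishes for $t\le0$. For $t>0$, it equals
$$h(t)=\frac1{2\pi i}\int_{\partial\Sigma}\frac{e^{st}}{\Delta(s)}\,\mathrm ds.$$
Differentiation under the integral gives $|h^{(j)}(t)|\le C^{j+1}j!\,e^{\sigma_0t}$ for $t\ge1$. It also gives $\sum_j\Delta_jh^{(j)}(t)=0$ for $t>0$, since $\int_{\partial\Sigma}e^{st}\mathrm ds=0$.

Put $h_1(t)=\chi(t-1)h(t)$ and $\mu=\sum_j\Delta_jh_1^{(j)}$. Since $|h_1^{(j)}|\le C^{j+1}(j!)^{3/2}e^{\sigma_0t}$, the series converges to a function that is supported in $[1,2]$ and satisfies $|\mu^{(j)}|\le C^{j+1}(j!)^{3/2}$. Consequently, $|\mu(i\omega)|\le Ce^{-c|\omega|^{2/3}}$, and $\mu\mathcal H\subset\mathcal E$.

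Termwise transformation gives $\mu=\Delta h_1$, so $\psi=\Delta(h-h_1)$, where $h-h_1$ has compact support. The factor $\Delta$ cancels the denominator $\det X_1$ of $L$ and $\Phi(z)$. Thus $\psi L$ and $\psi\Phi(z)$ are entire of exponential type. They are polynomially bounded on the imaginary axis by Lemma 1. All bounds are uniform in $z$, which proves the first part.

Finally, let $Z_0=X_2\bar X_4=-X_1\bar X_2$. The block identities, including $\bar X_4L=-\bar X_3$, give
$$LZ_0=-X_3\bar X_2,\qquad Z_0L=-X_2\bar X_3,\qquad L+LZ_0L=-X_4\bar X_3.$$
These matrices belong to $\mathcal H$. Hence $Z=\mu Z_0$ has the stated properties, because $L+LZL=\psi L+\mu(L+LZ_0L)$. ∎

### B. Compensator for a Known Gain

For $g\ne0$, the filter $V_g^{-1}=\sum_j(gEL)^jE$ has delay $\tau_1$ and is polynomial in $g$ on bounded time intervals. Define
$$Y_g=\big(1-\chi(t-3\tau_m)\big)\cdot\big[\psi^{-2}(V_g^{-1}-Z/g)\big],$$
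$$M_g=Z/g+\psi^2Y_g,\qquad O_g=V_g^{-1}-M_g.$$
Then $Y_g\in\mathcal E$, and $O_g$ has delay $3\tau_m$. The LTI compensator $u=K_gy$ is defined by the recursion
$$u=(V_gO_g)u-(V_gO_gV_g)y.\tag{11}$$
Multiplying (6) by $M_\gamma$ gives a similar recursion for the plant,
$$\eta=(O_\gamma V_\gamma)\eta+M_\gamma(u+d).\tag{12}$$
With $B=\operatorname{col}(I+LZ,Z)$, introduce the *residual*
$$\varepsilon_g(y,u)=B(V_gy-u)=(BP)y-Bu-g(BL)y.\tag{13}$$
Its three filters belong to $\mathcal E$ by Lemma 3. Along any solution of (2), equation (6) gives
$$\varepsilon_\gamma(y,u)=\varepsilon_\gamma(\nu,-d).\tag{14}$$

**Lemma 4 (Nominal compensator).** The four filters in (11) and (12) belong to $\mathcal E$ and have delay $\tau_1$. There is an $R_g\in\mathcal E$ such that, for every $y\in\mathcal S$,
$$\operatorname{col}(y,K_gy)=R_g\,\varepsilon_g(y,K_gy).\tag{15}$$
These five filters are Laurent polynomials in the gain with coefficients in $\mathcal E$.

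*Proof.* By Lemma 3, $\mathcal E$ contains $M_g$, $M_gL$, $LM_g$ and
$$L+gLM_gL=L+LZL+g(\psi L)Y_g(\psi L).$$
It therefore also contains
$$O_gV_g=I-M_gP+gM_gL,\qquad V_gO_g=I-PM_g+gLM_g,$$
$$V_gO_gL=(L+gLM_gL)-PM_gL,\qquad V_gO_gV_g=V_gO_gP-gV_gO_gL.$$
These formulas show the dependence on $g$. The delays follow from those of $V_g^{-1}$, $O_g$ and $V_g$, which are $\tau_1$, $3\tau_m$ and $-\tau_m$.

Let $u=K_gy$ and $q=V_gy-u$. Then (11) reads $u=-V_gO_gq$, so $y=V_g^{-1}(q+u)=M_gq$. Thus $\operatorname{col}(y,u)=W_gq$ with $W_g=\operatorname{col}(M_g,-V_gO_g)$. The filter $R_g=[\,W_g\;\;-W_gL\,]$ belongs to $\mathcal E$ and satisfies $R_gB=W_g$. This proves (15). ∎

The states are recovered from finite windows as well. By (6) and (10),
$$x(z)=\Psi(z)\eta,\qquad w(z)=\big(\psi\Phi(z)+\mu\Omega_1(z)\big)\eta+\gamma^{-1}\mu\Omega_2(z)(P\eta-u-d).$$
Hence there are $\ell\ge1$ and an integer $p\ge1$ such that
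$$\max_z\big(|w(z,t)|+|x(z,t)|\big)+|u(t)|\le C\|(y,u,d,\nu)\|_{p,[t-\ell,t+\ell]}.\tag{16}$$
Increase $\ell$ and $p$ so that $R_g$ and the filters in (11)–(13) are supported in $[-\ell,\ell]$ and are $O(|\omega|^p)$ on the imaginary axis. By Lemma 4, $\ell$ and $p$ do not depend on the gains, and all constants are uniform for gains in $\Gamma$. Set
$$T=7\ell,\qquad\kappa=p\lceil9\ell/\tau_1\rceil.$$

### C. Compensators for an Uncertain Gain

The compensator (11) is restarted in each period with a gain $g_k\in\Gamma$. With $\chi_k(t)=\chi(t-kT)$, let
$$u=\sum_{k\in\mathbb Z}(1-\chi_{k+1})\cdot u_k,\qquad u_k=K_{g_k}(\chi_k\cdot y).\tag{17}$$
Define the windows $I_k=kT+[2\ell,6\ell]$ and $J_k=kT+[3\ell,5\ell]$.

For finite $\Gamma$, the gains $g_k$ can run periodically through $\Gamma$. Then (17) is linear and periodic. For general $\Gamma$, use the least-squares rule
$$g_k=\text{the smallest minimizer over }g\in\Gamma\text{ of }\|\varepsilon_g(y,u)\|_{6\kappa,I_{k-1}}.\tag{18}$$
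This uses $(y,u)$ only for $t\le kT$, where $u_k$ vanishes. Thus (17) and (18) recursively define a causal nonlinear map $\mathcal S\to\mathcal S$.

**Theorem 4 (Deadbeat compensators).** Let $\Gamma\subset\mathbb R\setminus\{0\}$ be nonempty and compact. With the integer $\kappa$ above, which is independent of $\Gamma$, the following holds.

1. If $\Gamma=\{\gamma\}$, the LTI compensator $K_\gamma$ is deadbeat with loss $3\kappa$.
2. If $\Gamma$ has $N$ elements, the linear periodic compensator (17) is deadbeat on $\Gamma$ with loss $(N+3)\kappa$.
3. The nonlinear compensator (17), (18) is deadbeat on $\Gamma$ with loss $7\kappa$, and its time $T_*$ is independent of $\Gamma$.

*Proof.* Fix $t>0$ and write $\zeta=(y,u)$. Take $T_*=(N+3)T$ in the second case and $T_*=4T$ otherwise. Put
$$\delta_r=\|(d,\nu)\|_{r,[t-T_*,t+T_*]}.$$
It suffices to bound $\|\zeta\|_{\kappa,[t-\ell,t+\ell]}$ by $C\delta_r$ for the stated loss $r$. Indeed, (16) then applies, and replacing $(d,\nu)$ by $\Pi_t(d,\nu)$ yields (3) by causality. The first case now follows from (1), (14) and (15).

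For the other cases, let $v=(BL)y$, so that $\varepsilon_g=\varepsilon_\gamma+(\gamma-g)v$. Three estimates are needed. They are used for integers $r\ge0$ and only on intervals inside $[t-T_*,t+T_*]$.

First, $\zeta=(\chi_k\cdot y,u_k)$ on $kT+[\ell,7\ell]$. By (15) and the supports of the filters, $\zeta=R_{g_k}\varepsilon_{g_k}(y,u)$ on $J_k$. With (14), this gives
$$\|\zeta\|_{r,J_k}\le C\big(|g_k-\gamma|\,\|v\|_{r+\kappa,I_k}+\delta_{r+2\kappa}\big).\tag{19}$$

Second, on $[kT+\ell,(k+2)T]$ one has $u=(1-\chi_{k+1})\cdot u_k+u_{k+1}$. Thus (11) and (12) form a linear recursion for $\xi=(y,u_k,u_{k+1})$, driven by $(d,\nu)$. The filters acting on $\xi$ are supported in $[\tau_1,\ell]$. Let $a=kT+3\ell$ and $a+2\ell\le b\le b'\le\min(b+\tau_1,(k+2)T)$. Applying (1) on $[a+\ell,b']$ and adding the norm on $[a,b]$ gives
$$\|\xi\|_{r,[a,b']}\le C\big(\|\xi\|_{r+p,[a,b]}+\delta_{r+p}\big).$$
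On $J_k=[a,a+2\ell]$, one has $\xi=(y,u,0)$. After $\lceil9\ell/\tau_1\rceil$ steps, therefore,
$$\|\zeta\|_{r,[kT+3\ell,(k+2)T]}\le C\big(\|\zeta\|_{r+\kappa,J_k}+\delta_{r+\kappa}\big).\tag{20}$$

Third, (1) and (20) for the index $k-1$ give
$$\|v\|_{r,I_k}\le C\big(\|\zeta\|_{r+2\kappa,J_{k-1}}+\delta_{r+2\kappa}\big).\tag{21}$$

Choose $k$ with $[t-\ell,t+\ell]\subset[kT+3\ell,(k+2)T]$. By (20), it remains to bound $\|\zeta\|_{2\kappa,J_k}$.

In the periodic case, $g_j=\gamma$ for some $j\in\{k-N+1,\dots,k\}$. Then (19) gives $\|\zeta\|_{(N+1)\kappa,J_j}\le C\delta_{(N+3)\kappa}$. At most $N-1$ applications of (20) yield $\|\zeta\|_{2\kappa,J_k}\le C\delta_{(N+3)\kappa}$.

In the nonlinear case, minimality in (18) and the identity (14) imply
$$|g_k-\gamma|\,\|v\|_{6\kappa,I_{k-1}}=\|\varepsilon_{g_k}-\varepsilon_\gamma\|_{6\kappa,I_{k-1}}\le2\|\varepsilon_\gamma\|_{6\kappa,I_{k-1}}\le C\delta_{7\kappa}.$$
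Apply (19), (21) and (19) in turn, and use that $\Gamma$ is bounded:
$$
\begin{aligned}
\|\zeta\|_{2\kappa,J_k}&\le C\big(|g_k-\gamma|\,\|v\|_{3\kappa,I_k}+\delta_{7\kappa}\big)\\
&\le C\big(|g_k-\gamma|\,\|\zeta\|_{5\kappa,J_{k-1}}+\delta_{7\kappa}\big)\\
&\le C\big(|g_k-\gamma|\,\|v\|_{6\kappa,I_{k-1}}+\delta_{7\kappa}\big)\le C\delta_{7\kappa}.
\end{aligned}
$$
This completes the proof. ∎

*Remark 3.* No persistent excitation is needed, and $g_k$ need not converge to $\gamma$. Only the product of the gain error and the regressor $v$ is estimated. ◁

Theorems 2–4 together answer the question of the introduction.

**Theorem 5 (Admissible sets of gains).** Let Assumption 1 hold, and let $\Gamma\subset\mathbb R\setminus\{0\}$ be nonempty and compact. In each class below, the stated condition is equivalent to the existence of a compensator that is well-posed on $\Gamma$ with a common finite loss. It is also equivalent to the existence of one that is deadbeat on $\Gamma$ with finite loss.

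| Class of compensators | Condition on $\Gamma$ |
|---|---|
| LTI | $\Gamma$ is a single point |
| linear causal | $\Gamma$ is finite |
| all causal | none |

*Proof.* Theorem 4 gives deadbeat compensators under these conditions, and (3) implies well-posedness. Theorems 2 and 3 show that well-posedness forces the conditions. ∎

## VI. Examples

**Heat and Transport Equation.** Consider
$$\dot w=w'',\quad w'(0)=0,\quad w(1)=x(0),\qquad\dot x=x',\quad x(1)=\gamma w'(1)+u+d.$$
Here $P=e^s$, $L=\sqrt s\tanh\sqrt s$ and $\beta=1$. Both subsystems are exponentially stable, yet every $\gamma\ne0$ makes their interconnection ill-posed. The cancellation $u=-gLy$ gives, for $\nu=0$,
$$\eta=\sum_{j\ge0}(\gamma-g)^je^{-(j+1)s}L^jd.$$
For $g\ne\gamma$, the $j$th term contains $j/2$ derivatives of $d$. Theorem 2 shows that no LTI compensator avoids an unbounded loss for two gains. For $\Gamma=\{0.99,1,1.01\}$, the least loss of a linear compensator in Definition 1 is exactly one derivative. For $\Gamma=[0.99,1.01]$, a nonlinear compensator is necessary and sufficient.

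**Compensator Example of [1].** The second example in [1] has $G=H=I_2$ and $\Theta(1)=\operatorname{diag}(2,1)$. Hence $\beta=1/\sqrt2$, and Theorems 1 and 5 apply. The simulation in [1] uses a discretized model and the exact coupling, so it does not test this sensitivity.

**Role of Assumption 1.** Let $m=2$, let $A$, $F$ and $Q_-$ vanish, and take $H=I_2$ and $G=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Then $\beta=0$, $E$ is diagonal and $L$ is antidiagonal. For $K=-\operatorname{diag}(\gamma_1,\gamma_2)L$, the filter $E(\gamma L+K)$ is strictly triangular at both $\gamma_1$ and $\gamma_2$. By (7), both loops are well-posed with loss $1/2$. Thus Assumption 1 cannot be dropped from Theorem 2.

## VII. Concluding Remarks

The strict feedback and strict feedforward forms together force a loop that loses regularity. Under Assumption 1, an interval of coupling gains therefore requires a nonlinear compensator, however short the interval is.

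The deadbeat designs are existence results. They may differentiate the measurement, the number $\kappa$ is not optimized, and they cover states excited from rest by smooth disturbances rather than arbitrary $L_2$ initial states. For $m>1$ and $\beta\ne0$, the least loss of a linear compensator is shown to grow linearly in the number of gains, but its exact value is not determined. The classification for $\beta=0$ also remains open.
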